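\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\co}{co}

\title{Enlargements of positive sets via polarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} Bo\c{t} and Csetnek proved that the closed enlargements of a maximally positive set in a Banach SSD space correspond bijectively to its representative functions, and they determined the extremal members of both families. We give a short proof of this theorem, based on one symmetric biaffine form. Both families turn out to be the family of closed convex sets lying between a certain set and its polar. The extremal members are then the closed convex hull and the polar. The proof also shows that one of the three axioms for closed enlargements is redundant.

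\section{Introduction}

Fitzpatrick \cite{fitz} attached to every maximally monotone operator a family of convex functions, and Svaiter \cite{sv} attached to it a family of enlargements. Burachik and Svaiter \cite{bs} found a bijection between the functions and the closed enlargements (see also the survey \cite{bur}). Bo\c{t} and Csetnek \cite{bc} extended it to a maximally $q$-positive set $A$ in a Banach SSD space in the sense of Simons \cite{sim}. They also showed that the biggest and the smallest closed enlargement correspond to Simons' functions $\Phi_A$ and ${}^*\Theta_A$.

The proof in \cite{bc} follows \cite{sv,bs}, and we know of no simpler one in the literature. It verifies the axioms of an enlargement for one construction after another, passes between enlargements and functions in two separate arguments, and takes the properties of $\Phi_A$ and ${}^*\Theta_A$ from \cite{sim}. We keep Svaiter's change of variables and combine it with a biaffine form, whose diagonal gives the transportation formula and whose polarity gives the biggest enlargement. The separate verifications and the results from \cite{sim} then become unnecessary. Remark \ref{compare} contains a detailed comparison.

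Section 2 collects the definitions. In Section 3 we introduce the form and find the extremal enlargements in an arbitrary SSD space. In Section 4 we prove the main theorem, and we end by deducing the results of \cite{bc} on conjugates and additive enlargements. Statements in \cite{bc} and \cite{sim} are quoted by their numbers in the arXiv versions.

\section{Preliminary notions and results}

We write $\co C$ for the convex hull and $\overline C$ for the closure of a set $C$. A function $h$ with values in $\overline\R=\R\cup\{\pm\infty\}$ is convex, respectively lower semicontinuous, exactly when its epigraph $\epi h=\{(b,r):r\in\R,\ h(b)\le r\}$ is convex, respectively closed.

\begin{definition}[cf. \cite{sim}]
An \textbf{SSD space} is a nonzero real vector space $B$ with a symmetric bilinear form $\lfloor\cdot,\cdot\rfloor$. Put $q(b)=\frac12\lfloor b,b\rfloor$. A nonempty set $A\subseteq B$ is \textbf{$q$-positive} if $q(a-a')\ge0$ for all $a,a'\in A$. It is \textbf{maximally $q$-positive} if, in addition, it contains every $b\in B$ such that $q(b-a)\ge0$ for all $a\in A$.

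A \textbf{Banach SSD space} is an SSD space with a complete norm for which $\frac12\|\cdot\|^2+q\ge0$ and $\lfloor b,c\rfloor=\langle b,\iota(c)\rangle$ for some continuous linear map $\iota:B\to B^*$. In particular, $\lfloor\cdot,\cdot\rfloor$ and $q$ are then continuous.
\end{definition}

\begin{definition}[cf. \cite{sv,bc}]
For a $q$-positive set $A$, the family $\E(A)$ of \textbf{enlargements} consists of the multifunctions $E:\R_+\rightrightarrows B$ such that
\begin{enumerate}
\item[(r1)] $A\subseteq E(\varepsilon)$ for all $\varepsilon\ge0$;
\item[(r2)] $E(\varepsilon)\subseteq E(\delta)$ whenever $0\le\varepsilon\le\delta$;
\item[(r3)] the \textbf{transportation formula} holds: if $b\in E(\varepsilon)$, $c\in E(\delta)$ and $s,t\ge0$ with $s+t=1$, then $\eta:=s\varepsilon+t\delta+st\,q(b-c)\ge0$ and $sb+tc\in E(\eta)$.
\end{enumerate}
\end{definition}

Multifunctions are ordered by inclusion of their graphs $G(E)=\{(\varepsilon,b):\varepsilon\ge0,\ b\in E(\varepsilon)\}$. For $\varepsilon\ge0$ and $b\in B$ put
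\begin{gather*}
E_A(\varepsilon)=\bigcap_{E\in\E(A)}E(\varepsilon),\qquad
E^A(\varepsilon)=\{c\in B:q(c-a)\ge-\varepsilon\text{ for all }a\in A\},\\
\Phi_A(b)=\sup_{a\in A}\,[\lfloor a,b\rfloor-q(a)].
\end{gather*}

\begin{definition}[cf. \cite{bs,bc}]
Let $B$ be a Banach SSD space and $A\subseteq B$ be $q$-positive. The family $\E_c(A)$ of \textbf{closed enlargements} consists of the members of $\E(A)$ with closed graph. The family $\mathcal H(A)$ of \textbf{representative functions} consists of the convex lower semicontinuous functions $h:B\to\overline\R$ with $h\ge q$ on $B$ and $h=q$ on $A$.
\end{definition}

In this setting $\overline E$ is the multifunction with graph $\overline{G(E)}$. With $\inf\emptyset=+\infty$, we also put
\begin{align*}
\Lambda_E(b)&=q(b)+\inf\{\varepsilon\ge0:b\in E(\varepsilon)\},&
A_h(\varepsilon)&=\{b\in B:h(b)\le q(b)+\varepsilon\},\\
\Theta_A(b^*)&=\sup_{a\in A}\,[\langle a,b^*\rangle-q(a)],&
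{}^*\Theta_A(b)&=\sup_{b^*\in B^*}[\langle b,b^*\rangle-\Theta_A(b^*)].
\end{align*}

We use one theorem without proof: \emph{a proper convex lower semicontinuous function on a separated locally convex space is the supremum of its continuous affine minorants} \cite[Chapter I, Proposition 3.1]{et}. It is needed only to recognize the formula for ${}^*\Theta_A$.

\section{Enlargements and polarity in SSD spaces}

Let $B$ be an SSD space and $A\subseteq B$ be $q$-positive. Every point of $B\times\R$ can be written uniquely as
\[
b_\varepsilon:=(b,q(b)+\varepsilon),\qquad b\in B,\ \varepsilon\in\R,
\]
and it lies in $\epi q$ exactly when $\varepsilon\ge0$. Hence passing from $E$ to its \emph{lift}
\[
\widehat E:=\{b_\varepsilon:(\varepsilon,b)\in G(E)\}
\]
is an order isomorphism from the multifunctions $\R_+\rightrightarrows B$ onto the subsets of $\epi q$. We put
\[
K:=\{a_\varepsilon:a\in A,\ \varepsilon\ge0\},
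\]
and we call $C\subseteq B\times\R$ an \emph{upper set} if $C+(0,d)\subseteq C$ for all $d\ge0$.

Define a form on $B\times\R$, and the \emph{polar} of a set $C\subseteq B\times\R$, by
\[
\beta\big((b,r),(c,r')\big):=r+r'-\lfloor b,c\rfloor,\qquad
C^\circ:=\{p:\beta(p,p')\ge0\text{ for all }p'\in C\}.
\]
The form is symmetric, affine in each argument and increasing in $r$. So every polar is a convex upper set. Since $q(b-c)=q(b)+q(c)-\lfloor b,c\rfloor$, we have
\begin{equation}\label{form}
\beta(b_\varepsilon,c_\delta)=\varepsilon+\delta+q(b-c).
\end{equation}
In particular, the subscript of a point $p$ is $\frac12\beta(p,p)$. For $p=sb_\varepsilon+tc_\delta$ with $s+t=1$, this expands to $s^2\varepsilon+t^2\delta+st(\varepsilon+\delta+q(b-c))$. Thus
\begin{equation}\label{segment}
sb_\varepsilon+tc_\delta=(sb+tc)_\eta,\qquad\text{where }\eta=s\varepsilon+t\delta+st\,q(b-c).
\end{equation}
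The conclusion of (r3) says precisely that this point lies in $\widehat E$. The three axioms therefore read
\begin{equation}\label{axioms}
\text{(r1)}\Leftrightarrow K\subseteq\widehat E,\qquad
\text{(r2)}\Leftrightarrow\widehat E\text{ is an upper set},\qquad
\text{(r3)}\Leftrightarrow\widehat E\text{ is convex}.
\end{equation}

\begin{proposition}\label{ends}
Let $B$ be an SSD space and $A\subseteq B$ be maximally $q$-positive. Among the convex sets $C$ with $K\subseteq C\subseteq\epi q$, the smallest is $\co K$ and the biggest is $K^\circ=\epi\Phi_A$. These are the lifts of $E_A$ and $E^A$, which are the smallest and the biggest element of $\E(A)$.
\end{proposition}

\begin{proof}
By \eqref{form}, a point $b_\varepsilon$ lies in $K^\circ$ if and only if
\begin{equation}\label{polar}
\varepsilon+q(b-a)\ge0\quad\text{for all }a\in A.
\end{equation}
This inequality can be written $q(b)+\varepsilon\ge\lfloor a,b\rfloor-q(a)$, so $K^\circ=\epi\Phi_A$. Positivity of $A$ gives $K\subseteq K^\circ$. If \eqref{polar} held with $\varepsilon<0$, maximality would give $b\in A$, and the choice $a=b$ would give $\varepsilon\ge0$. Hence
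\[
K\subseteq\co K\subseteq K^\circ\subseteq\epi q,
\]
and \eqref{polar} shows that $K^\circ$ is the lift of $E^A$.

Let $C$ be convex with $K\subseteq C\subseteq\epi q$. Clearly $\co K\subseteq C$. For $b_\varepsilon\in C$, $a\in A$ and $0<s<1$, the point $sb_\varepsilon+(1-s)a_0$ lies in $\epi q$, so \eqref{segment} gives $s\varepsilon+s(1-s)q(b-a)\ge0$. Dividing by $s$ and letting $s\downarrow0$ yields \eqref{polar}. Thus $C\subseteq K^\circ$.

Both $\co K$ and $K^\circ$ are upper sets, the former because $K$ is one. By \eqref{axioms} they are the lifts of the smallest and the biggest element of $\E(A)$. The smallest element equals the intersection $E_A$.
\end{proof}

\begin{remark}
The lift and the equivalence of (r3) with convexity are due to Svaiter \cite[Lemma 3.2]{sv}. The limit $s\downarrow0$ is Fitzpatrick's argument \cite{fitz}; see also \cite[Lemma 1.11]{sim} and \cite[Proposition 5]{bc}. For a Euclidean inner product, $C\mapsto C^\circ$ is the classical description of the Legendre transform as a polarity (see \cite[Example 2]{zoo}). For monotone operators, nonnegativity of the right-hand side of \eqref{form} is the additivity inequality studied in \cite{sv,bmrt}. With $\varepsilon=\delta=0$ it defines the monotone polar of \cite{ms}.
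\end{remark}

\section{Enlargements and representative functions in Banach SSD spaces}

From now on $B$ is a Banach SSD space. Polars are then closed. Moreover, $(\varepsilon,b)\mapsto b_\varepsilon$ is a homeomorphism of $\R\times B$ onto $B\times\R$, with inverse $(b,r)\mapsto(r-q(b),b)$. So the lift of $\overline E$ is the closure of $\widehat E$.

The following theorem comprises Theorem 13, Proposition 8(iii), Corollary 16(i) and Proposition 18(iii) of \cite{bc}.

\begin{theorem}\label{main}
Let $B$ be a Banach SSD space and $A\subseteq B$ be maximally $q$-positive.
\begin{enumerate}
\item[(i)] The map $E\mapsto\Lambda_E$ is an order-reversing bijection from $\E_c(A)$ onto $\mathcal H(A)$, and its inverse is $h\mapsto A_h$.
\item[(ii)] The smallest and the biggest element of $\E_c(A)$ are $\overline{E_A}$ and $E^A$. The biggest and the smallest element of $\mathcal H(A)$ are $\Lambda_{\overline{E_A}}={}^*\Theta_A$ and $\Lambda_{E^A}=\Phi_A$.
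\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathcal C$ be the family of closed convex sets $C$ with $K\subseteq C\subseteq\epi q$.

(i) Every $C\in\mathcal C$ is an upper set. Indeed, fix $a\in A$. For $p\in C$ and $d\ge0$,
\[
p+(0,d)=\lim_{t\downarrow0}\big[(1-t)p+t\,a_{d/t}\big]\in C.
\]
By \eqref{axioms}, it follows that $E\mapsto\widehat E$ is a bijection from $\E_c(A)$ onto $\mathcal C$.

It also follows that each section $\{r:(b,r)\in C\}$ is empty or a closed half-line unbounded above, so that $C$ is an epigraph. The definition of $\mathcal H(A)$ says that $h\in\mathcal H(A)$ if and only if $\epi h\in\mathcal C$. Hence $h\mapsto\epi h$ is a bijection from $\mathcal H(A)$ onto $\mathcal C$.

The equation $\widehat E=\epi h$ therefore defines an order-reversing bijection between $\E_c(A)$ and $\mathcal H(A)$. Testing it at the points $b_\varepsilon$ with $\varepsilon\ge0$ gives $E=A_h$. Taking the infimum of each section gives $h=\Lambda_E$.

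(ii) By Proposition \ref{ends}, the biggest element of $\mathcal C$ is $K^\circ=\epi\Phi_A$, the lift of $E^A$, and the smallest is $\overline{\co K}$, the lift of $\overline{E_A}$. In view of (i), it remains to compute $g:=\Lambda_{\overline{E_A}}$, whose epigraph is $\overline{\co K}$. A continuous affine function $\ell=\langle\cdot,b^*\rangle-\gamma$ has a closed convex epigraph, so
\[
\ell\le g\iff K\subseteq\epi\ell\iff\gamma\ge\Theta_A(b^*).
\]
The function $g\in\mathcal H(A)$ is proper, since $g\ge q$ with equality on $A\ne\emptyset$. It is therefore the supremum of these functions $\ell$, which is ${}^*\Theta_A$.
\end{proof}

\begin{remark}\label{compare}
In \cite{bc}, part (i) rests on Propositions 4, 9, 11, 12 and Corollary 10. Part (ii) needs in addition Propositions 3, 5, 8, 18 and Corollary 16, as well as \cite[Lemma 2.13 and Theorem 2.16]{sim}. The following steps of that proof are avoided here.
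\begin{enumerate}
\item[(a)] The $n$-point transportation formula, through which (r3) is deduced from convexity. Identity \eqref{segment} gives both implications.
\item[(b)] The computation verifying (r3) for $E^A$, and the passage to the limit in (r2) and (r3) for $\overline{E_A}$. A polar and a closed convex hull are closed and convex by construction.
\item[(c)] The study of the auxiliary function $\Lambda_E-q$, with its uniqueness property, and the separate treatment of $E\mapsto\Lambda_E$ and $h\mapsto A_h$. Both maps are read off from $\widehat E=\epi h$.
\item[(d)] The separate proofs that $\Phi_A$ and ${}^*\Theta_A$ are representative functions, the latter through the intrinsic conjugate of $\Phi_A$. Proposition \ref{ends} serves for enlargements and functions at once, and maximality is invoked a single time.
\end{enumerate}
The bounds $\Phi_A\le h\le{}^*\Theta_A$, without the statements on enlargements, were also proved directly in \cite[Theorem 2.15(a)]{sim}. That proof uses the same theorem on affine minorants, in its Fenchel--Moreau form.
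\end{remark}

\begin{remark}
(i) The first step of the proof is the classical argument on recession directions of closed convex sets \cite[Theorem 8.3]{rock}. It shows that \emph{for multifunctions with closed graph, (r2) follows from (r1) and (r3)}. Closedness is needed for this. Take $B=\R$, $q(b)=-b^2/2$ and $A=\{0\}$. The convex set $([0,1)\times\R_+)\cup\{(1,0)\}$ lies between $K$ and $\epi q$, but it is not an upper set.

(ii) We used neither completeness nor the inequality $\frac12\|\cdot\|^2+q\ge0$. Theorem \ref{main} holds, with the same proof, for any separated locally convex topology in which $q$ is continuous. Its part (i) does not require $A$ to be maximal.
\end{remark}

The same polarity accounts for conjugates and additivity. Put $h^{@}(c)=\sup_{b\in B}[\lfloor b,c\rfloor-h(b)]$. Call $E$ \emph{additive} if $q(b-c)\ge-(\varepsilon+\delta)$ whenever $b\in E(\varepsilon)$ and $c\in E(\delta)$. We recover Corollary 14, Proposition 18(iv), Theorem 20 and Proposition 21 of \cite{bc}.

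\begin{corollary}
Let $B$ be a Banach SSD space and $A\subseteq B$ be maximally $q$-positive.
\begin{enumerate}
\item[(i)] If $h\in\mathcal H(A)$, then $\{b:h(b)=q(b)\}=A$ and $h^{@}\in\mathcal H(A)$.
\item[(ii)] An enlargement $E\in\E_c(A)$ is additive if and only if $\Lambda_E^{@}\le\Lambda_E$. In particular, $\overline{E_A}$ is additive.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) The set $C=\epi h$ satisfies $K\subseteq C\subseteq K^\circ$ by Proposition \ref{ends}. If $h(b)=q(b)$, then $b_0\in K^\circ$, so $b\in A$ by \eqref{polar} and maximality. Since $\beta$ is symmetric and polarity reverses inclusions, we also have $K\subseteq C^\circ\subseteq K^\circ$. Thus $C^\circ\in\mathcal C$, and $C^\circ=\epi h^{@}$ by the definition of $\beta$.

(ii) By \eqref{form}, additivity means $\widehat E\subseteq(\widehat E)^\circ$, that is, $\epi\Lambda_E\subseteq\epi\Lambda_E^{@}$. For $E=\overline{E_A}$ this follows from (i), because $\Lambda_E$ is then the biggest element of $\mathcal H(A)$.
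\end{proof}

\end{document}
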